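# Sharp Identification of Marginal Effects in Time Homogeneous Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-period nonseparable panel models with time homogeneity, quantile derivative effects are known to be identified for stayers, whose regressors do not change. This paper determines what else is identified. The stayer result is first shown to hold without a monotone disturbance, without densities, and with heterogeneity that is only continuous in the regressors. We then prove a converse. Given a bound on slopes and a smooth outcome distribution, every joint distribution of outcomes and marginal effects that respects the bound and reproduces the quantile effects is consistent with the data. In particular, effects conditional on outcome differences are generally not point identified. For movers we give the sharp identified set in closed form, for every group defined by the two outcomes. For a band of quantiles this set shrinks to the stayer effect, and we find its exact first-order width. The results allow for nonparametric monotone time effects.

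## 1. Sharp Identification for Panel Regression

A panel can show the same individual at two values of a regressor. If the unobservables have the same conditional distribution in both periods, then a change in the distribution of the outcome must be due to the regressor. Hoderlein and White (2012) used this idea to identify average derivatives for stayers. Chernozhukov, Fernández-Val, Hoderlein, Holzmann and Newey (2015), henceforth CFHHN, extended it to quantiles. In the model $Y_t=\phi(X_t,U_t)$, their Theorem 2 gives

$$
E[\partial_x\phi(x,U_1)\mid Y_1=q(\tau),\,X_1=X_2=x]
=\partial_{x_2}Q_2(\tau\mid x,x)-\partial_{x_2}Q_1(\tau\mid x,x). \tag{1.1}
$$

Here $Q_t(\tau\mid x_1,x_2)$ is the conditional quantile of $Y_t$ and $q(\tau)=Q_1(\tau\mid x,x)$. They leave two questions open. One is whether time homogeneity alone identifies effects conditional on the difference $Y_2-Y_1$. The other is what can be learned about movers, for whom $X_1\ne X_2$.

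This paper strengthens (1.1) and answers both questions. Theorem 1 identifies the left side of (1.1) under continuity conditions that allow the derivatives on the right not to exist. Theorem 2 gives the identified set for the whole joint distribution of outcomes and marginal effects among stayers. Apart from the slope bound, (1.1) turns out to be the only restriction on it. Theorem 3 gives sharp bounds for movers when slopes are bounded and have a given modulus of continuity. Theorem 4 shows exactly how these bounds collapse as the move becomes small.

The closest work on movers is Chernozhukov, Fernández-Val and Newey (2019). They show that the mean derivative is not point identified off the diagonal, by exhibiting an observationally equivalent linear model. We borrow the idea of using linear models as alternatives. Effects of the realized change in the regressor are identified by Chernozhukov, Fernández-Val, Hahn and Newey (2013) and de Chaisemartin et al. (2022). In repeated cross sections, D'Haultfœuille, Hoderlein and Sasaki (2023) bound derivatives under local concavity or convexity, without establishing sharpness. Point identification beyond stayers has required more structure, such as linearity (Graham and Powell, 2012), a scalar unobservable (Ishihara, 2020), or copula restrictions (Chen, 2026).

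Our problem is also one of coupling two known marginals. Kaji and Cao (2023) give sharp bounds on the effect of a binary treatment within a band of ranks, with no restriction on the coupling. Such bounds do not approach (1.1) for small moves. Kim (2014), Nutz and Wang (2022) and Côté and Wang (2026) study couplings under support restrictions. The new elements here are the passage from constrained couplings to derivatives, the converse to (1.1), and the behavior of the sharp bounds near the diagonal.

Section 2 sets out the model. Sections 3 and 4 treat stayers, Section 5 treats movers, and Section 6 adds time effects. The longer proofs are in the Appendix. The paper is confined to identification with two periods.

## 2. The Model and the Effects of Interest

We observe scalar outcomes $(Y_1,Y_2)$ and regressors $\mathbf X=(X_1,X_2)$, with $X_t\in\mathbb R^d$.

**Assumption 1.** *$Y_t=\phi(X_t,U_t)$ for $t=1,2$, and $U_1\mid\mathbf X\overset{d}{=}U_2\mid\mathbf X$. The $U_t$ take values in a Borel space and $\phi$ is measurable. Each $\phi(\cdot,u)$ is continuously differentiable on an open convex set that contains the supports of $X_1$ and $X_2$.*

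The variable $U_t$ collects individual effects and transitory shocks. Its dimension, its dependence on $\mathbf X$ and its serial dependence are unrestricted.

As in CFHHN, conditional distributions are taken to be specified at every history $\mathbf x=(x_1,x_2)$ in the support, measurably in $\mathbf x$. We write $E_{\mathbf x}$ for expectation given $\mathbf X=\mathbf x$. A *structure* is a function $\phi$ together with conditional distributions for $(U_1,U_2)$. Two structures are *observationally equivalent* if they give the same distribution of $(Y_1,Y_2)$ at every history. The *identified set* of a parameter is the set of its values over the observationally equivalent structures that satisfy the stated assumptions.

Let $F$ and $G$ be the conditional cdfs of $Y_1$ and $Y_2$, with quantile functions $Q_1$ and $Q_2$. We often suppress $\mathbf x$. For a mover let $h=\|x_2-x_1\|$ and $v=(x_2-x_1)/h$. Define

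$$
D=\partial_x\phi(X_1,U_1),\qquad W=\phi(X_2,U_1),\qquad Z=(W-Y_1)/h .
$$

Thus $D$ is the marginal effect in period 1, $W$ is a counterfactual outcome, and $Z$ is the average slope over the move. Results for period 2 follow by relabeling.

Assumption 1 implies that $W$ has conditional cdf $G$. The following lemma shows that time homogeneity implies nothing more about period 1.

**Lemma 1.** *Suppose that $(Y_1,Y_2,\mathbf X)$ has its observed distribution. Let $\tilde U$ and $\tilde\phi$ be such that $\tilde\phi(X_1,\tilde U)=Y_1$ and $\tilde W=\tilde\phi(X_2,\tilde U)$ has conditional cdf $G$. Then there is an observationally equivalent time homogeneous structure with $\phi=\tilde\phi$ and $U_1=\tilde U$.*

*Proof.* Let $\Lambda(\cdot\mid w,\mathbf x)$ be a jointly measurable version of the distribution of $\tilde U$ given $\tilde W=w$ and $\mathbf X=\mathbf x$. Draw $U_2$ from $\Lambda(\cdot\mid Y_2,\mathbf X)$. Given $\mathbf X$, the pair $(U_2,Y_2)$ is distributed as $(\tilde U,\tilde W)$. Hence $U_2$ is distributed as $\tilde U$, and $\tilde\phi(X_2,U_2)=Y_2$ almost surely. ∎

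Structures can be combined across histories, or mixed at a given history, by including a label in $U_t$.

## 3. Conditional Quantile Effects for Stayers

Fix $x$ and define

$$
b(y)=E_{x,x}[D\mid Y_1=y],\qquad \beta(\tau)=b(q(\tau)).
$$

The function $\beta$ is the left side of (1.1).

To see why little smoothness is needed to identify it, compare the lowest $\tau$ fractions of $Y_1$ and $W$ at a single history. The change in the lower tail total is at most the gain of those who start in the tail. It is at least the gain of those who end there. For a small move these are nearly the same individuals. No comparison across histories is involved, so there is no heterogeneity bias to differentiate.

**Assumption 2.** *The support of $\mathbf X$ contains $(x,x_2)$ for all $x_2$ near $x$, and $F(\cdot\mid x,x)$ is continuous. Along every sequence of movers $\mathbf x=(x,x_2)$ with $x_2\to x$:*

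1. *the conditional distribution of $(Y_1,D)$ converges weakly to that at $(x,x)$, and $\|D\|$ is uniformly integrable;*
2. *$E_{\mathbf x}|Z-v'D|\to0$.*

**Theorem 1.** *If Assumptions 1 and 2 hold, then for every unit vector $v$ and all $0\le\tau_0<\tau_1\le1$,*

$$
v'\int_{\tau_0}^{\tau_1}\beta(\tau)\,d\tau
=\lim_{h\downarrow0}\frac1h\int_{\tau_0}^{\tau_1}\big[Q_2(\tau\mid x,x+hv)-Q_1(\tau\mid x,x+hv)\big]\,d\tau .
$$

*Hence $\beta(\tau)$ is identified for almost every $\tau$.*

The conditions of CFHHN's Theorem 2 imply Assumption 2. Their density of $U_t$ is continuous in $\mathbf x$, which gives convergence in total variation by Scheffé's lemma. Their bound on $\partial_x\phi$ then gives both numbered conditions, and their $Y_1$ has a density. Under their conditions both sides of (1.1) are continuous in $\tau$, so (1.1) follows from Theorem 1. Taking $\tau_0=0$ and $\tau_1=1$ gives the mean effect.

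The link between quantiles and conditional mean derivatives is due to Hoderlein and Mammen (2007); see also Sasaki (2015). Working with tail means is familiar from the analysis of expected shortfall (Tasche, 2002).

For an example outside the earlier conditions, let $Y_t=a(\mathbf X)+B_tX_t+\varepsilon_t$. Take $(B_t,\varepsilon_t)$ standard normal and independent of $\mathbf X$, and take $a$ continuous but nowhere differentiable in $x_2$. Slopes are unbounded and neither $Q_t$ is differentiable, yet Theorem 1 applies.

## 4. The Identified Set for Stayers and Quantiles of Differences

We now ask whether the data reveal anything about stayers besides $\beta$. Adding noise to $D$ that has mean zero given $Y_1$ changes the cdf of $Y_1+hv'D$ by only $o(h)$. This suggests that they do not. The difficulty is that an alternative structure must match $G$ exactly at every mover history, and must do so without violating the bound on slopes.

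**Assumption 3.** *$\|\partial_x\phi(\xi,u)\|\le C$ for all $\xi$ and $u$, where $C>0$.*

CFHHN also assume bounded slopes. We compute identified sets for a given $C$. If $C$ is unknown, the identified set is the union of these sets.

The next condition concerns only observed variables.

**Assumption 4.** *For $x_2$ near $x$:*

1. *$F(y\mid x,x_2)$ and $G(y\mid x,x_2)$ are continuously differentiable in $(y,x_2)$;*
2. *$(Y_1,Y_2)$ has a density $f(y_1,y_2\mid x,x_2)$ that is continuous in $(y_1,y_2,x_2)$, and its integral over $y_2$ equals $\partial_yF(y_1\mid x,x_2)$ for every $y_1$.*

**Theorem 2.** *Suppose that Assumptions 1–4 hold. The identified set for the distribution of $(Y_1,Y_2,D)$ given $X_1=X_2=x$ consists of exactly those distributions $P^*$ under which $(Y_1,Y_2)$ has its observed distribution and*

$$
\|D\|\le C,\qquad E^*[D\mid Y_1]=b(Y_1)\quad\text{almost surely}. \tag{4.1}
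$$

*Each such $P^*$ is attained by a structure with two further properties. At histories with $x_1=x$ it is a linear random coefficient model. The conditional distribution of $(Y_1,Y_2,D)$ converges weakly to $P^*$ as $x_2\to x$.*

*If the assumptions hold for every $x$ in a Borel set, then one structure attains any measurable choice $x\mapsto P^*_x$ on that set.*

The convergence property and the last statement show that the result does not come from altering a conditional distribution on a null set. The linearity shows that no restriction on curvature can help. Sharpness is relative to Assumptions 1–3. We do not claim that the alternative structures have the differentiable density of $U_t$ used by CFHHN.

Theorem 2 settles the question about differences. Let $S$ be an event determined by $(Y_1,Y_2)$. For stayers at $x$, let $\pi=P(S)>0$ and $p=P(S\mid Y_1)$, and write $b=b(Y_1)$.

**Corollary 1.** *Under Assumptions 1–4, $E_{x,x}[D\mid S]$ is point identified if and only if $p\in\{0,1\}$ almost surely on $\{\|b\|<C\}$. When $d=1$ its identified set is*

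$$
\Big[\ \pi^{-1}E_{x,x}\max\{-Cp,\ b-C(1-p)\},\ \ \pi^{-1}E_{x,x}\min\{Cp,\ b+C(1-p)\}\ \Big].
$$

These bounds have the form of the mixture bounds of Horowitz and Manski (1995). The content of the corollary is that the information from nearby movers cannot improve them.

Suppose that the joint density is positive and that $S$ is a proper band of quantiles of $Y_2-Y_1$. Then $0<p<1$, so the effect is not point identified unless $\|b\|=C$ almost surely. With $d=1$ and $C$ unknown, its identified set is the real line. Thus some restriction beyond time homogeneity, such as the independence conditions in Section 4 of CFHHN, is necessary for identifying these effects.

For example, let $d=1$ and $b=0$, and let the two outcomes of stayers be independent. The average effect is then known to be zero at every outcome level. Among those whose outcome rose, it can be anywhere in $[-C/2,C/2]$.

## 5. Conditional Effects for Movers

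To learn about the slope at $x_1$ from a move to $x_2$, we must limit how quickly slopes change.

**Assumption 5.** *$\|\partial_x\phi(\xi,u)-\partial_x\phi(\tilde\xi,u)\|\le\omega(\|\xi-\tilde\xi\|)$ for all $\xi,\tilde\xi,u$. The function $\omega$ is continuous, nondecreasing and subadditive, with $\omega(0)=0$.*

Bounded curvature corresponds to $\omega(s)=Ms$, and linear random coefficients to $\omega=0$.

Let $S$ be any event determined by $(Y_1,Y_2,\mathbf X)$, with complement $\bar S$. At a mover history with $\pi=P(S\mid\mathbf x)>0$, the effect of interest is the derivative in the direction of the move,

$$
\theta=E_{\mathbf x}[v'D\mid S].
$$

Two steps lead to the bounds. The first is to find the largest initial slope that is compatible with an average slope $z\in[-C,C]$. It is

$$
\kappa(z)=\max\{r\in[-C,C]:\ell(r)\le z\},\qquad
\ell(r)=\frac1h\int_0^h\max\{r-\omega(s),-C\}\,ds .
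$$

If $\omega(s)=Ms$ and $|z|\le C-Mh$, then $\kappa(z)=z+Mh/2$.

The second step is to give group $S$ the highest possible counterfactual outcomes. No outcome can move by more than $c=Ch$, and the two groups together must produce $G$. Let $F_S(y)=P(Y_1\le y,\,S\mid\mathbf x)$, and define $F_{\bar S}$ likewise. Set

$$
H_S(y)=\sup_{w\in\mathbb R}\Big\{\max\big[F_S(w-c),\ G(w)-F_{\bar S}(w+c)\big]-[G(w)-G(y)]^+\Big\}. \tag{5.1}
$$

The first entry of the maximum counts members of $S$ who cannot rise above $w$. The second counts the mass of $G$ below $w$ that the other group cannot supply. Define $H_{\bar S}$ by exchanging the two groups, and let $L_S=G-H_{\bar S}$. Inverses are left-continuous throughout.

**Theorem 3.** *Suppose that Assumptions 1, 3 and 5 hold. At every mover history with $\pi>0$, the identified set for $\theta$ is $[\underline\theta,\overline\theta]$, where*

$$
\overline\theta=\frac1\pi\int_0^\pi\kappa\Big(\frac{H_S^{-1}(r)-F_S^{-1}(r)}{h}\Big)dr,
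\qquad
\underline\theta=-\frac1\pi\int_0^\pi\kappa\Big(\frac{F_S^{-1}(r)-L_S^{-1}(r)}{h}\Big)dr .
$$

*One structure attains any measurable selection from these intervals at all such histories simultaneously.*

The theorem requires no densities and allows atoms. By its last statement, integrating the bounds over histories gives sharp bounds for aggregates of movers. If Assumption 2 is also imposed, the bounds remain simultaneously sharp on $\{h\ge\epsilon\}$ for any $\epsilon>0$, because the true structure can be kept elsewhere.

To connect Theorem 3 with (1.1), let $F$ be continuous and take the quantile band $S=\{\tau_0<F(Y_1\mid\mathbf X)\le\tau_1\}$. Then $\pi=\tau_1-\tau_0$. Define

$$
\theta^Q=\frac1{\pi h}\int_{\tau_0}^{\tau_1}[Q_2(\tau)-Q_1(\tau)]\,d\tau,
\qquad
\bar\omega=\frac1h\int_0^h\omega(s)\,ds .
$$

**Theorem 4.** *Suppose that Assumptions 1, 3 and 5 hold and that $S$ is a quantile band.*

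*(a) If $F$ has a density bounded by $\bar f$, then both $\overline\theta-\theta^Q$ and $\theta^Q-\underline\theta$ lie in $[0,\ \bar\omega+\bar fC^2h/\pi]$.*

*(b) Let $\omega(s)=Ms$ and $0<\tau_0<\tau_1<1$, and let Assumptions 2 and 4(1) hold. Suppose that $f=\partial_yF(\cdot\mid x,x)$ is positive on $[q(\tau_0),q(\tau_1)]$. Then $\beta$ has a continuous version on $[\tau_0,\tau_1]$. If $|v'\beta|<C$ there, then at $\mathbf x=(x,x+hv)$, as $h\downarrow0$,*

$$
\overline\theta-\theta^Q=h\left[\frac M2+\frac{f(q(\tau_1))\{C^2-(v'\beta(\tau_1))^2\}}{\pi}\right]+o(h),
$$

$$
\theta^Q-\underline\theta=h\left[\frac M2+\frac{f(q(\tau_0))\{C^2-(v'\beta(\tau_0))^2\}}{\pi}\right]+o(h).
$$

*(c) Fix a mover history. Suppose that $F$ and $G$ are continuous and strictly increasing on $\mathbb R$, and that $|Q_2-Q_1|<Ch$ on $(0,1)$. If the band shrinks to a point of $(0,1)$, then $\underline\theta\to-C$ and $\overline\theta\to C$.*

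Part (b) separates the two costs of moving. The term $M/2$ comes from curvature. The other term comes from individuals who exchange ranks across an edge of the band. It is proportional to $C^2-(v'\beta)^2$, the largest variance that a slope in $[-C,C]$ with mean $v'\beta$ can have.

Parts (a) and (c) show that the order of limits matters. For a fixed band the bounds collapse as the move vanishes. For a fixed move, however small, they become uninformative as the band vanishes, even when $\omega=0$.

As an illustration, let $d=1$, $x_2>x_1$ and $\omega=0$. Let $Y_1$ be uniform on $[0,1]$ and $Y_2$ uniform on $[\gamma h,1+\gamma h]$, with $|\gamma|\le C$. The mean effect is $\gamma$. When $Ch\le1/8$, the identified set for those below the median is exactly $[\gamma,\ \gamma+2h(C^2-\gamma^2)]$.

## 6. Time Effects

CFHHN allow time to change the location and scale of the outcome. The preceding results allow any increasing transformation, which may depend on the regressor. We remove it with the quantile matching device of Athey and Imbens (2006). D'Haultfœuille, Hoderlein and Sasaki (2023) and Chen (2026) use this device for transformations that do not depend on the treatment.

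**Assumption 6.** *Assumption 1 holds, except that $Y_2=g(X_2,\phi(X_2,U_2))$, where $g$ is measurable and each $g(x,\cdot)$ is an increasing bijection of $\mathbb R$. For every history $(x_1,x_2)$, the history $(x_2,x_2)$ is in the support. The conditional support of $Y_2$ at $(x_1,x_2)$ is contained in that at $(x_2,x_2)$.*

Omitting a transformation in period 1 is a normalization, since it can be absorbed into $\phi$.

**Theorem 5.** *Under Assumption 6, $\tilde Y_2=g^{-1}(X_2,Y_2)$ is an identified function of the data. Theorems 1–4 and Corollary 1 hold with $\tilde Y_2$ in place of $Y_2$ in their hypotheses and conclusions.*

*Proof.* Time homogeneity gives $g(x,Q_1(\tau\mid x,x))=Q_2(\tau\mid x,x)$ for all $\tau$. By continuity this determines $g^{-1}(x,\cdot)$ on the support of $Y_2$ at $(x,x)$. The support condition then determines $\tilde Y_2$. So every admissible structure gives the same $\tilde Y_2$ and satisfies Assumption 1 for $(Y_1,\tilde Y_2)$. Conversely, any structure for $(Y_1,\tilde Y_2)$, combined with the true $g$, reproduces the data. ∎

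If $g(x,\cdot)$ is known to be affine, as in CFHHN, two distinct quantiles determine it on all of $\mathbb R$. The inclusion of supports is then unnecessary.

# Appendix

## A. Proof of Theorem 1

Fix $v$ and let $\mathbf x=(x,x+hv)$. Randomizing at atoms, choose uniform variables $R$ and $R'$ with $Y_1=Q_1(R)$ and $W=Q_2(R')$. We claim that for $0<\tau\le1$,

$$
E_{\mathbf x}[Z\,1\{R'\le\tau\}]\ \le\ \frac1h\int_0^\tau(Q_2-Q_1)\ \le\ E_{\mathbf x}[Z\,1\{R\le\tau\}]. \tag{A.1}
$$

Suppose first that the outcomes are bounded. Among events of probability $\tau$, the event $\{R'\le\tau\}$ minimizes the integral of $W$, and $\{R\le\tau\}$ minimizes that of $Y_1$. This gives (A.1).

In general, apply this argument to $Y_1$ and $W$ clipped at $\pm k$, and let $k\to\infty$. Clipping preserves order and does not increase distances. Also $\int_0^1|Q_2-Q_1|\le hE_{\mathbf x}|Z|<\infty$ for small $h$. Hence dominated convergence applies.

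Let $F_0=F(\cdot\mid x,x)$ and let $h\to0$. Since $W-Y_1\to0$ in probability, both $F$ and $G$ converge weakly to $F_0$. They converge uniformly because $F_0$ is continuous. Thus $R-F_0(Y_1)\to0$ and $R'-F_0(W)\to0$. By uniform continuity of $F_0$, also $R'-F_0(Y_1)\to0$ in probability.

It follows that $(R,D)$ and $(R',D)$ both converge weakly to the distribution of $(F_0(Y_1),D)$ at $(x,x)$, whose first coordinate is uniform. By uniform integrability and Assumption 2(2), both ends of (A.1) converge to

$$
v'E_{x,x}[D\,1\{F_0(Y_1)\le\tau\}]=v'\int_0^\tau\beta .
$$

Subtracting the results for $\tau_1$ and $\tau_0$ proves the theorem. ∎

## B. Two Lemmas on Splitting a Distribution

In this appendix a cdf may have any finite mass. Call two cdfs $\Phi$ and $\Gamma$ *close* if

$$
\Phi(y-c)\le\Gamma(y)\le\Phi(y+c)\quad\text{for all }y .
$$

Equivalently, they have the same mass and $|\Phi^{-1}-\Gamma^{-1}|\le c$. Their *monotone coupling* pairs $\Phi^{-1}(r)$ with $\Gamma^{-1}(r)$. It can be realized from a variable with cdf $\Phi$ by randomizing at atoms. Two variables that differ by at most $c$ have close cdfs on every event. In particular, Assumption 3 makes $F$ and $G$ close, with $c=Ch$.

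Let $\Phi=\Phi_1+\Phi_0$ be a sum of two cdfs that is close to $\Gamma$. Call $P$ a *split* if $P$ and $\Gamma-P$ are cdfs that are close to $\Phi_1$ and $\Phi_0$ respectively. Define

$$
\begin{aligned}
m(y)&=\max\{\Phi_1(y-c),\ \Gamma(y)-\Phi_0(y+c)\},\\
n(y)&=\min\{\Phi_1(y+c),\ \Gamma(y)-\Phi_0(y-c)\},\\
\mathcal E[a](y)&=\sup_w\{a(w)-[\Gamma(w)-\Gamma(y)]^+\}.
\end{aligned}
$$

The operator $\mathcal E$ is a one-sided version of the Lipschitz envelope of McShane (1934).

**Lemma 2.**

*(a) $H=\mathcal E[m]$ is the smallest split and $L=\Gamma-\mathcal E[\Gamma-n]$ is the largest. If $m\le a\le L$, then $\mathcal E[a]$ is a split.*

*(b) If $m\le a\le n$, the supremum in $\mathcal E[a](y)$ may be restricted to $|w-y|\le2c$.*

*Proof.* A function $P$ is a split if and only if $P$ and $\Gamma-P$ are nondecreasing and $m\le P\le n$. Right-continuity is automatic, because two nondecreasing functions with a right-continuous sum are right-continuous.

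A split exists. Couple $\Phi$ and $\Gamma$ monotonically, label a pair 1 with probability $d\Phi_1/d\Phi$ at its first coordinate, and take the cdf of the second coordinate on label 1.

For bounded $a$, the function $\mathcal E[a]$ is nondecreasing and at least $a$. Moreover

$$
\mathcal E[a](y)-\Gamma(y)=\sup_w\{a(w)-\max(\Gamma(w),\Gamma(y))\}
$$

is nonincreasing in $y$. Any split $P$ satisfies $P(y)\ge P(w)-[\Gamma(w)-\Gamma(y)]^+$, so $a\le P$ implies $\mathcal E[a]\le P$. Hence $\mathcal E[a]$ is a split whenever $m\le a\le P$ for some split $P$. Taking $a=m$ shows that $H$ is the smallest split. Exchanging the labels replaces $m$ by $\Gamma-n$ and shows that $L$ is the largest. This proves (a).

If $w\le y-2c$, then $a(w)\le\Phi_1(w+c)\le\Phi_1(y-c)\le a(y)$. If $w\ge y+2c$, then

$$
a(w)-\Gamma(w)\le-\Phi_0(w-c)\le-\Phi_0(y+c)\le a(y)-\Gamma(y).
$$

In either case $w$ does no better than $y$, which proves (b). ∎

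For right-continuous $a$, the supremum can be taken over rational $w$. Therefore all the splits used below are measurable in $\mathbf x$.

Given a desired slope $z\in[-C,C]$ for group 1, define

$$
P_z=\mathcal E\big[\max\{m,\ \min\{L,\ \Phi_1(\cdot-hz)\}\}\big].
$$

By Lemma 2(a) this is a split. The next lemma describes it for small $h$.

**Lemma 3.** *Consider a sequence of splitting problems with $h\to0$ and $c=Ch$, and desired slopes $z_h\to z$. Suppose that at a point $y$, uniformly for bounded $u$,*

$$
\Phi_i(y+hu)=\Phi_i(y)+hf_iu+o(h)\quad(i=0,1),\qquad
\Gamma(y+hu)=\Phi(y+hu)-hJ+o(h).
$$

*Then, uniformly for bounded $u$,*

$$
P_{z_h}(y+hu)=\Phi_1(y+hu)-hj+o(h),
$$

*where $j$ is the point of $[J-Cf_0,\,J+Cf_0]$ nearest to $zf_1$.*

*Proof.* All expansions below are at $y+hu$ and are uniform for bounded $u$. Substitution gives $m=\Phi_1-h\overline j+o(h)$ and $n=\Phi_1-h\underline j+o(h)$, where

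$$
\overline j=\min\{Cf_1,\,J+Cf_0\},\qquad \underline j=\max\{-Cf_1,\,J-Cf_0\}.
$$

Since $m\le n$, we have $\underline j\le\overline j$.

Suppose that $m\le a\le n$ and that $a=\Phi_1-hj'+o(h)$ for a constant $j'$. For $w$ and $\tilde y$ within $O(h)$ of $y$,

$$
a(w)-a(\tilde y)-[\Gamma(w)-\Gamma(\tilde y)]^+
=f_1(w-\tilde y)-(f_1+f_0)(w-\tilde y)^++o(h)\le o(h),
$$

because $f_0,f_1\ge0$. Lemma 2(b) therefore gives $\mathcal E[a]=a+o(h)$.

Applying this with the labels exchanged gives $L=n+o(h)$. The argument of $\mathcal E$ in $P_{z_h}$ is thus $\Phi_1-hj+o(h)$, with $j=\min\{\overline j,\max\{\underline j,zf_1\}\}$. By the previous paragraph $P_{z_h}$ has the same expansion.

Finally, $j$ is the projection of $zf_1$ on the nonempty intersection of $[-Cf_1,Cf_1]$ and $[J-Cf_0,J+Cf_0]$. Since $zf_1$ lies in the first interval, $j$ is its projection on the second. ∎

## C. Proof of Theorem 2

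The conditions (4.1) are necessary by Assumption 3 and Theorem 1. For sufficiency, fix $P^*$ satisfying them. We consider only histories $\mathbf x=(x,x_2)$, and write $f=\partial_yF(\cdot\mid x,x)$.

*Step 1: expansion of the observed cdfs.* Let $J(y)=\partial_{x_2}(F-G)(y\mid x,x_2)$, evaluated at $x_2=x$. Since $F=G$ at $(x,x)$, Assumption 4(1) gives, locally uniformly in $y$,

$$
G(y\mid\mathbf x)=F(y\mid\mathbf x)-hv'J(y)+o(h). \tag{C.1}
$$

Let $\psi'$ be continuous with compact support. Then $E_{\mathbf x}[\psi(W)-\psi(Y_1)]=\int\psi'(F-G)\,dy$. Divide by $h$ and let $h\to0$ with $v$ fixed. By Assumptions 2 and 3 the left side tends to $\int\psi'\,v'b\,f\,dy$. By (C.1) the right side tends to $\int\psi'\,v'J\,dy$. Hence

$$
J=fb\quad\text{almost everywhere}. \tag{C.2}
$$

*Step 2: desired slopes.* Let $K(\cdot\mid y_1,y_2)$ be the distribution of $D$ given the outcomes under $P^*$. Choose a version concentrated on the ball of radius $C$ for all $(y_1,y_2)$. At every history draw $D^*$ from $K(\cdot\mid Y_1,Y_2)$. By Scheffé's lemma, the distribution of $(Y_1,Y_2,D^*)$ converges to $P^*$ in total variation as $x_2\to x$.

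Fix an integer $k$. Partition the ball into Borel cells $B_1,\dots,B_N$ of diameter at most $1/k$, and pick points $\delta_i\in B_i$. Let $F_i$ be the cdf of $Y_1$ on the event $\{D^*\in B_i\}$. For $x_2$ near $x$ it has density

$$
f_i(y\mid\mathbf x)=\int K(B_i\mid y,y_2)\,f(y,y_2\mid\mathbf x)\,dy_2 .
$$

Write $f_i=f_i(\cdot\mid x,x)$. Then $f_i(\cdot\mid\mathbf x)\to f_i$ in $L^1$.

By Assumption 4 and Scheffé's lemma, $f(\tilde y,\cdot\mid\mathbf x)\to f(y,\cdot\mid x,x)$ in $L^1$ as $(\tilde y,x_2)\to(y,x)$. Hence $f_i(\tilde y\mid\mathbf x)-f_i(\tilde y)\to0$ under the same limit. Also $F_i(\cdot\mid x,x)$ has derivative $f_i$ almost everywhere. So for almost every $y$, uniformly for bounded $u$,

$$
F_i(y+hu\mid\mathbf x)=F_i(y\mid\mathbf x)+hf_i(y)u+o(h). \tag{C.3}
$$

*Step 3: matching $G$ exactly.* At each mover history, define $G_1,\dots,G_N$ recursively. Let $G_i$ be the split $P_{v'\delta_i}$ for

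$$
\Phi_1=F_i,\qquad\Phi_0=\sum_{l>i}F_l,\qquad\Gamma=G-\sum_{l<i}G_l .
$$

By induction $\Phi_1+\Phi_0$ is close to $\Gamma$ at each stage. Each $G_i$ is close to $F_i$, and $\sum_iG_i=G$.

On $\{D^*\in B_i\}$, define $W_k$ by coupling $F_i$ and $G_i$ monotonically. Then $W_k$ has cdf $G$, and $Z_k=(W_k-Y_1)/h$ satisfies $|Z_k|\le C$.

*Step 4: the slopes are nearly the desired ones.* Let $\rho_k(\mathbf x)=E_{\mathbf x}|Z_k-v'D^*|$. We claim that

$$
\limsup_{x_2\to x}\rho_k(\mathbf x)\le2/k. \tag{C.4}
$$

It suffices to consider sequences along which $v$ converges, say to $v_0$. Put $z_i=v_0'\delta_i$, and fix a point $y$ at which (C.2) and (C.3) hold.

Apply Lemma 3 successively, starting from (C.1). This gives

$$
G_i(y+hu)=F_i(y)+h(f_iu-j_i)+o(h). \tag{C.5}
$$

Here $J_1=v_0'J$ and $J_{i+1}=J_i-j_i$, and $j_i$ is the projection of $z_if_i$ on the interval with center $J_i$ and radius $C\sum_{l>i}f_l$.

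Let $e_i=J_i-\sum_{l\ge i}z_lf_l$. The point $z_if_i+e_i=J_i-\sum_{l>i}z_lf_l$ belongs to that interval. Therefore $j_i-z_if_i$ lies between $0$ and $e_i$. Since $e_{i+1}=e_i-(j_i-z_if_i)$, it follows that

$$
\sum_i|j_i-z_if_i|\le|e_1|
=f(y)\,\Big|v_0'\Big(b(y)-\sum_i\delta_iP^*(D\in B_i\mid Y_1=y)\Big)\Big|\le f(y)/k
$$

for almost every $y$. The last inequality uses (4.1).

If $f_i(y)>0$, then (C.5) implies $[G_i^{-1}(F_i(y))-y]/h\to j_i/f_i$. By bounded convergence and the $L^1$ convergence of the densities,

$$
\limsup\ \sum_iE_{\mathbf x}\big[|Z_k-v'\delta_i|\,1\{D^*\in B_i\}\big]\le\int\sum_i|j_i-z_if_i|\,dy\le1/k .
$$

Since $\|D^*-\delta_i\|\le1/k$ on cell $i$, this proves (C.4).

*Step 5: the structure.* At each mover history choose the first $k$ with $\rho_k\le\inf_l\rho_l+h$, and set $\tilde Z=Z_k$. This choice is measurable. By (C.4), $E_{\mathbf x}|\tilde Z-v'D^*|\to0$.

Let $\tilde D$ equal $\tilde Zv$ plus the projection of $D^*-(v'D^*)v$ on the centered ball of radius $(C^2-\tilde Z^2)^{1/2}$. Then $\|\tilde D\|\le C$ and $v'\tilde D=\tilde Z$. The vector $\tilde D$ is a continuous function of $(v,\tilde Z,D^*)$ on a compact set, and it equals $D^*$ when $\tilde Z=v'D^*$. Hence $\tilde D-D^*\to0$ in probability. At $(x,x)$ set $\tilde D=D^*$.

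Give each individual the linear response $\xi\mapsto Y_1+\tilde D'(\xi-x)$. Its value at $x_2$ has cdf $G$, so Lemma 1 completes it to an observationally equivalent structure. This structure satisfies Assumption 3, and it satisfies Assumption 2(2) with equality to zero. The distribution of $(Y_1,Y_2,\tilde D)$ equals $P^*$ at $(x,x)$ and converges weakly to $P^*$. Keep the true structure at histories with $x_1\ne x$.

Different values of $x$ involve disjoint sets of histories. Given a measurable family $P^*_x$, every step is measurable in $x$. The construction can therefore be carried out for all $x$ at once. ∎

## D. Proof of Corollary 1

If $\|b\|=C$, then (4.1) forces $D=b$. If $p\in\{0,1\}$, then $1_S=p$. In both cases $E[D1_S\mid Y_1]=pb$, which proves sufficiency.

For necessity, take a unit vector $e$ and set

$$
D=b\pm(C-\|b\|)(1_S-p)e .
$$

Both choices satisfy (4.1). Their values of $E[D1_S]$ differ by $2E[(C-\|b\|)p(1-p)]e$, which is nonzero when the condition fails.

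Now let $d=1$ and $j=E[D1_S\mid Y_1]$. Then (4.1) implies $|j|\le Cp$ and $|b-j|\le C(1-p)$. Conversely, any such $j$ is attained by taking $D=j/p$ on $S$ and $D=(b-j)/(1-p)$ on $\bar S$. Integrating gives the stated interval, and Theorem 2 shows that all its points are attained. ∎

## E. Proof of Theorem 3

The function $\ell$ is continuous, convex and strictly increasing on $[-C,C]$. It satisfies $\ell(-C)=-C$ and $r-\bar\omega\le\ell(r)\le r$. Hence $\kappa(z)=\ell^{-1}(\min\{z,\ell(C)\})$ is continuous, concave and nondecreasing, and

$$
z\le\kappa(z)\le z+\bar\omega. \tag{E.1}
$$

Apply Lemma 2 with $\Phi_1=F_S$, $\Phi_0=F_{\bar S}$ and $\Gamma=G$. The smallest split is $H_S$ and the largest is $L_S$.

*Validity.* Take any admissible structure. For $0\le s\le h$,

$$
v'\partial_x\phi(x_1+sv,U_1)\ge\max\{v'D-\omega(s),-C\}.
$$

Averaging over $s$ gives $Z\ge\ell(v'D)$, so $v'D\le\kappa(Z)$.

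Let $G_S$ be the cdf of $W$ on $S$. It is a split, so $H_S\le G_S\le L_S$. We next use the convex order property of the monotone coupling (Cambanis, Simons and Stout, 1976). Here is a proof that needs no moments. For every $t$,

$$
E_{\mathbf x}[(W-Y_1-t)^+1_S]=\int P(Y_1+t\le y<W,\ S\mid\mathbf x)\,dy\ge\int[F_S(y-t)-G_S(y)]^+dy,
$$

with equality for the monotone coupling. The mean $E_{\mathbf x}[(W-Y_1)1_S]=\int(F_S-G_S)\,dy$ does not depend on the coupling. A continuous concave function on a compact interval is a uniform limit of affine functions minus positive combinations of the functions $(\cdot-t)^+$. Therefore

$$
\pi\theta\le E_{\mathbf x}[\kappa(Z)1_S]\le\int_0^\pi\kappa\Big(\frac{G_S^{-1}-F_S^{-1}}h\Big)\le\pi\overline\theta .
$$

The last step uses $G_S^{-1}\le H_S^{-1}$. The same argument, with $-v'D\le\kappa(-Z)$ and $G_S^{-1}\ge L_S^{-1}$, gives $\theta\ge\underline\theta$.

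*Attainment.* Define $\tilde W$ by coupling $F_S$ with $H_S$ monotonically on $S$, and $F_{\bar S}$ with $G-H_S$ monotonically on $\bar S$. Then $\tilde W$ has cdf $G$, and $\tilde Z=(\tilde W-Y_1)/h$ lies in $[-C,C]$.

For $z\in[-C,C]$ and $s\in\mathbb R$, define

$$
\sigma_z(s)=(1-\lambda)\max\{\kappa(z)-\omega(|s|),-C\}+\lambda C .
$$

Here $\lambda=0$ if $z\le\ell(C)$. Otherwise $\kappa(z)=C$, and $\lambda\in(0,1]$ solves $(1-\lambda)\ell(C)+\lambda C=z$. In both cases $|\sigma_z|\le C$ and $\sigma_z(0)=\kappa(z)$, and the average of $\sigma_z$ over $[0,h]$ is $z$. By monotonicity and subadditivity of $\omega$, the function $\sigma_z$ has modulus of continuity $\omega$.

Let $\tilde U=(\mathbf X,Y_1,\tilde Z)$ and

$$
\tilde\phi(\xi,\tilde U)=Y_1+\int_0^{v'(\xi-X_1)}\sigma_{\tilde Z}(s)\,ds .
$$

This function satisfies Assumptions 3 and 5. It equals $Y_1$ at $X_1$ and $\tilde W$ at $X_2$, and its derivative at $X_1$ in direction $v$ is $\kappa(\tilde Z)$. Lemma 1 gives an observationally equivalent structure with $\theta=\overline\theta$ at all the relevant histories. Keep the true structure at the others.

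Using $L_S$ and the slope function $-\sigma_{-z}$ gives $\theta=\underline\theta$ in the same way. Mixing the two structures, with a probability that depends measurably on $\mathbf x$, gives every intermediate selection. ∎

## F. Proof of Theorem 4

Changing the signs of both outcomes exchanges the two bounds and the two edges of the band. It therefore suffices to treat $\overline\theta$. We use the notation of Lemma 2 as in Appendix E.

*(a)* For a quantile band,

$$
F_S=\min\{F,\tau_1\}-\min\{F,\tau_0\},\qquad F_{\bar S}=\min\{F,\tau_0\}+(F-\tau_1)^+ .
$$

The monotone coupling of $F$ and $G$ produces the split $G^0=\min\{G,\tau_1\}-\min\{G,\tau_0\}$. Let $z_r=[H_S^{-1}(r)-F_S^{-1}(r)]/h$. Then

$$
\overline\theta-\theta^Q=\frac1{\pi h}\int(G^0-H_S)\,dy+\frac1\pi\int_0^\pi[\kappa(z_r)-z_r]\,dr. \tag{F.1}
$$

By (E.1) the second term lies in $[0,\bar\omega]$.

For the first term, recall that $m\le H_S\le G^0$. The first entry of $m$ gives

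$$
G^0(y)-m(y)\le\pi-F_S(y-c)\le[\tau_1-F(y-c)]^+ .
$$

We also have $G^0(y)-m(y)\le[F(y+c)-\tau_1]^+$. This is clear when $G(y)\le\tau_0$, since then $G^0(y)=0$. Otherwise $G^0(y)\le G(y)-\tau_0$, and it follows from the second entry of $m$.

If $\tau_1=1$, the first term of (F.1) therefore vanishes. If $\tau_1<1$, put $y_1=Q_1(\tau_1)$. Then

$$
0\le G^0(y)-H_S(y)\le\bar f\,(c-|y-y_1|)^+ . \tag{F.2}
$$

The right side integrates to $\bar fC^2h^2$, which proves (a).

*(b)* Step 1 of Appendix C uses only the first part of Assumption 4. So $\beta(\tau)=J(q(\tau))/f(q(\tau))$ is a continuous version on $[\tau_0,\tau_1]$. By (C.1), $[Q_2(\tau)-Q_1(\tau)]/h\to v'\beta(\tau)$ for each $\tau$ in this interval.

The two inequalities preceding (F.2) show that $H_S=G^0$ outside $[y_1-c,y_1+c]$, without any bound on the density. For fixed $r\in(0,\pi)$, we have $Q_2(\tau_0+r)<y_1-c$ when $h$ is small. Hence

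$$
z_r=[Q_2(\tau_0+r)-Q_1(\tau_0+r)]/h\ \to\ v'\beta(\tau_0+r)\in(-C,C).
$$

It follows that $\kappa(z_r)-z_r=Mh/2$ for small $h$. By (E.1) and bounded convergence, the second term of (F.1) is $Mh/2+o(h)$.

For the first term, write $f_*=f(q(\tau_1))$ and $\gamma=v'\beta(\tau_1)$. At $y=y_1+hu$, uniformly for bounded $u$,

$$
F=\tau_1+hf_*u+o(h),\qquad G=\tau_1+hf_*(u-\gamma)+o(h).
$$

Therefore $G^0=\pi+hf_*\min\{u-\gamma,0\}+o(h)$ and $m=\pi+hf_*\mu(u)+o(h)$, where

$$
\mu(u)=\max\big\{\min(u-C,0),\ \min(u-\gamma,-C-\gamma)\big\}.
$$

The function $\mu$ is nondecreasing with slope at most one. By Lemma 2(b), $H_S=m+o(h)$. For $|u|\le C$,

$$
\min\{u-\gamma,0\}-\mu(u)=\min\{C-|u|,\ C-|\gamma|\},
$$

and this integrates to $C^2-\gamma^2$ over $[-C,C]$. Thus $\int(G^0-H_S)\,dy=h^2f_*(C^2-\gamma^2)+o(h^2)$. Substituting in (F.1) proves (b).

*(c)* Let $y_0=Q_1(\tau_0)$. As the band shrinks, $y_0$ and $Q_1(\tau_1)$ converge to a common finite limit, and $\pi\to0$. The hypotheses imply $G(w)<F(w+c)$ for all $w$. By compactness there is $\eta>0$ such that, for all small bands, $F(w+c)-G(w)\ge\eta$ whenever $|w-y_0|\le c$.

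We claim that $m(w)=0$ for $w\le y_0+c$ once $\pi\le\eta$. The first entry of $m$ is zero there. The second entry is $G(w)-F(w+c)+F_S(w+c)$. It is nonpositive for $w\le y_0-c$ because $F_S(w+c)=0$. It is at most $\pi-\eta$ for $|w-y_0|\le c$. This proves the claim.

Fix $\epsilon>0$. For small bands, $G(y_0+c)-G(y_0+c-\epsilon)>\pi$. Since $m\le\pi$ everywhere, (5.1) gives $H_S(y_0+c-\epsilon)=0$. Hence $H_S^{-1}\ge y_0+c-\epsilon$, while $F_S^{-1}\le Q_1(\tau_1)$. By (E.1), $\liminf\overline\theta\ge C-\epsilon/h$. Since $\epsilon$ is arbitrary and $\overline\theta\le C$, this proves (c). ∎

## References

Athey, S., and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Cambanis, S., G. Simons, and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36.

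de Chaisemartin, C., X. D'Haultfœuille, et al. (2022). Difference-in-differences estimators for treatments continuously distributed at every period. arXiv:2201.06898.

Chen, Z. (2026). Changes-in-changes with a continuous treatment. arXiv:2612.32154.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Chernozhukov, V., I. Fernández-Val, S. Hoderlein, H. Holzmann, and W. Newey (2015). Nonparametric identification in panels using quantiles. *Journal of Econometrics* 188. arXiv:1312.4094.

Chernozhukov, V., I. Fernández-Val, and W. Newey (2019). Nonseparable multinomial choice models in cross-section and panel data. *Journal of Econometrics* 211. arXiv:1706.08418.

Côté, B., and R. Wang (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

D'Haultfœuille, X., S. Hoderlein, and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. *Journal of Econometrics* 234. arXiv:2104.14458.

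Graham, B. S., and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

Hoderlein, S., and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75.

Hoderlein, S., and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. *Journal of Econometrics* 168.

Horowitz, J. L., and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Ishihara, T. (2020). Identification and estimation of time-varying nonseparable panel data models without stayers. *Journal of Econometrics* 215. arXiv:1712.09222.

Kaji, T., and J. Cao (2023). Assessing heterogeneity of treatment effects. arXiv:2306.15048.

Kim, J. H. (2014). Identifying the distribution of treatment effects under support restrictions. arXiv:1410.5885.

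McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40.

Nutz, M., and R. Wang (2022). The directional optimal transport. *Annals of Applied Probability* 32.

Sasaki, Y. (2015). What do quantile regressions identify for general structural functions? *Econometric Theory* 31.

Tasche, D. (2002). Expected shortfall and beyond. *Journal of Banking and Finance* 26.
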